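# Bounds on the Polar Decomposition of Mutual Information over AWGN Channels for All Inputs with Independent Amplitude and Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information of an input with independent amplitude and phase is the sum of an amplitude term, a phase term and a cross term. Over the complex additive white Gaussian noise (AWGN) channel, we bound the cross term for every such input and every signal-to-noise ratio (SNR). It is below 0.4 bit, and it is at most $\mathbb E[(1-e^{-\lambda})/(8\lambda)+\frac75e^{-\lambda}]$ nats, where $\lambda$ is the instantaneous SNR. The coefficient $1/8$ is optimal. For Gaussian inputs, we strengthen both bounds of Xie, Wang and Yang at every SNR, and determine all three terms within $O(1/\mathrm{SNR})$. For equiprobable product amplitude phase shift keying (product-APSK) with Gaussian-quantile radii, separate amplitude and phase demapping has a vanishing gap to capacity at high SNR, provided that the numbers of rings and of phases both grow faster than $\sqrt{\mathrm{SNR}}$.

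## I. Introduction

The input and output of a complex-valued channel can be written as $X=X_{\|}e^{jX_\angle}$ and $Y=Y_{\|}e^{jY_\angle}$. When $X_\|$ and $X_\angle$ are independent, Xie, Wang and Yang [1] showed that

$$I(X;Y)=\underbrace{I(X_\|;Y)}_{\text{amplitude term}}+\underbrace{I(X_\angle;Y)}_{\text{phase term}}+\underbrace{I(X_\|;X_\angle|Y)}_{\text{cross term}}.\tag{1}$$

The cross term is the rate lost by demapping amplitude and phase separately.

Consider the AWGN channel $Y=X+W$, with $W\sim\mathrm{CN}(0,N_0)$ and SNR $s=E_s/N_0$, where $E_s=\mathbb E|X|^2$. Its capacity is $\ell=\log(1+s)$. For the Gaussian input, the main bounds of [1] are

$$I(X_\|;Y)>\frac\ell2-\beta,\qquad I(X_\angle;Y)<\frac\ell2+\beta,\tag{2}$$

where $\beta=\frac12(\log4\pi-1-\gamma)=0.4769\ldots$ nat, or about 0.69 bit, and $\gamma$ is Euler's constant. The smallness of the cross term is supported in [1] by limiting arguments and numerical curves for Gaussian and product-APSK inputs, without a quantitative bound.

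The polar viewpoint goes back to Goebel *et al.* [2], who gave a four-term decomposition with high-SNR approximations. Later, Shevchenko *et al.* [3] reduced the Gaussian amplitude term to a single integral and found its leading asymptotics. Méric [4] proved that APSK with Gaussian-quantile radii approaches capacity at fixed SNR under joint demapping. Separate processing of the two coordinates also appears in constellation design [5] and in recent detectors [6]. We know of no earlier bound on the cross term that is uniform over the inputs, and no determination of its rate of decay.

In this correspondence, we prove that every input with independent amplitude and phase satisfies

$$I(X_\|;X_\angle|Y)\le\min\Big\{0.277,\ \mathbb E\,b\big(X_\|^2/N_0\big)\Big\},\qquad b(\lambda)=\frac{1-e^{-\lambda}}{8\lambda}+\frac75e^{-\lambda},\tag{3}$$

with $b(0)$ defined by continuity. The coefficient $1/8$ cannot be lowered. For the Gaussian input, we raise the first bound in (2) by $\ell/(8s)$ and lower the second by $\ell/(4s)$. Both corrections are exact up to $O(1/s)$, so the cross term is $(\log s)/(8s)+O(1/s)$. For product-APSK, we obtain a bound with the same leading term that holds for all constellation orders at once.

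Section II proves (3). Sections III and IV treat Gaussian and product-APSK inputs. Section V evaluates the bounds, and Section VI concludes. Technical inequalities are proved in the Appendix.

Logarithms are natural, and information is in nats unless stated otherwise. $\phi$ and $\Phi$ denote the standard normal probability density function (PDF) and distribution function. $I_0$, $I_1$ and $K_0$ denote modified Bessel functions, and $E_1(x)=\int_x^\infty e^{-t}t^{-1}dt$. $\chi_k^2$ denotes a chi-square variable with $k$ degrees of freedom. Angles are taken modulo $2\pi$. The letter $C$ denotes absolute constants, which may differ between occurrences.

## II. Polar Decomposition for Arbitrary Amplitude and Phase Distributions

Throughout, $X_\|$, $X_\angle$ and $W$ are independent. Put

$$R=\sqrt{2/N_0}\,X_\|,\qquad\rho=\sqrt{2/N_0}\,Y_\|,\qquad\Psi=Y_\angle-X_\angle.$$

By circular symmetry of the noise,

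$$\rho e^{j\Psi}=V+jZ_2,\qquad V=R+Z_1,$$

where $Z_1,Z_2$ are standard normal and $R,Z_1,Z_2,X_\angle$ are independent. We write $\mathbb E_r$ for expectation given $R=r$. We also write $\lambda=r^2/2$, which is the corresponding value of $X_\|^2/N_0$.

### A. Removing the Phase Distribution

Define $\Delta=I(R;\Psi|\rho)$, which depends only on the distribution of $R$. Since $X_\angle$ is independent of $(R,\rho,\Psi)$, we have

$$\Delta=I(R;\Psi,Y_\angle|\rho)=I(R;Y_\angle|\rho)+I(R;\Psi|\rho,Y_\angle).$$

Given $Y$, the angles $\Psi$ and $X_\angle$ determine each other. Therefore

$$I(X_\|;X_\angle|Y)+I(X_\|;Y_\angle|Y_\|)=\Delta.\tag{4}$$

If $X_\angle$ is uniform, then $Y_\angle$ is independent of $(R,\rho)$ and the second term vanishes. Thus a uniform phase maximizes the cross term for each amplitude distribution. Moreover, (1) and (4) give

$$I(X;Y)=I(X_\|;Y_\|)+I(X_\angle;Y)+\Delta.\tag{5}$$

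A bound on $\Delta$ therefore also covers an amplitude demapper that observes only $Y_\|$.

### B. An Auxiliary Phase Density

We use two inequalities. The first concerns the entropy deficit of the Rice distribution,

$$g(r)=\tfrac12\log(2\pi e)-h(\rho|R=r).$$

The bounds (2) rest on $g>0$. Appendix A proves that

$$g(r)\ge\frac{e^{-\lambda}}2\sum_{n\ge0}\delta_n\frac{\lambda^n}{n!}\ge\frac{1-e^{-\lambda}}{8\lambda},\tag{6}$$

where

$$\delta_0=\frac\pi2-1,\quad\delta_1=\pi-3,\quad\delta_2=\frac{13\pi}8-5,\quad\delta_3=\frac{9\pi}4-7,\quad\delta_n\ge\frac1{4n+3}\ \ (n\ge4).\tag{7}$$

The second concerns

$$G(x)=\mathbb E\max(x+Z_1,0)=x\Phi(x)+\phi(x).$$

This function is positive, increasing and convex, with $G'=\Phi$ and $G(x)-G(-x)=x$. It is also log-concave, being a convolution of log-concave functions. Appendix B proves that, for any integrable $T$ with $\mathbb Ee^{-T/2}<\infty$,

$$\mathbb E\log G(T)\ge\log G\big(-2\log\mathbb Ee^{-T/2}\big).\tag{8}$$

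For $a\ge0$, the angle of $a+Z_1+jZ_2$ has the PDF

$$\int_0^\infty t\,\phi(t-a\cos\psi)\phi(a\sin\psi)\,dt=\phi(a\sin\psi)G(a\cos\psi).$$

This classical family also appears in [1], [2]. We let $a$ depend on $\rho$ and call the resulting conditional PDF $q(\psi|\rho)$.

We now apply the duality method (see [7]). By nonnegativity of relative entropy,

$$\Delta\le\mathbb E\,d(R),\qquad d(r)=\mathbb E_r\log\frac{p(\Psi|\rho,r)}{q(\Psi|\rho)}.\tag{9}$$

The change to polar coordinates gives $h(\rho,\Psi|R=r)=\log(2\pi e)-\mathbb E_r\log\rho$. Hence

$$d(r)=\mathbb E_r\Lambda-g(r),\qquad\Lambda=\frac{a^2\sin^2\Psi-1}2+\log\rho-\log G(a\cos\Psi).\tag{10}$$

The two bounds in (3) come from two choices of $a$.

### C. The Amplitude-Dependent Bound

Take $a=\sqrt{\rho^2+1}$. Let $\Lambda_\pm$ be $\Lambda$ with $\cos\Psi$ replaced by $\pm|\cos\Psi|$, so that $\Lambda_-\ge\Lambda_+$.

The likelihood ratio of $R=r$ to $R=0$ is $e^{rV-\lambda}$. Under $R=0$, the sign of $V$ is equiprobable and independent of $(|V|,Z_2)$. Consequently,

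$$\begin{aligned}e^\lambda\,\mathbb E_r\Lambda&=\mathbb E_0\Big[\cosh(rV)\Lambda_++\tfrac12e^{-r|V|}(\Lambda_--\Lambda_+)\Big]\\&\le\mathbb E_0\Lambda+\mathbb E_0\big[(\cosh(rV)-1)\Lambda_+\big]\\&=\mathbb E_0\Lambda+\sum_{n\ge1}\frac{\lambda^n}{n!}\,\mathbb E^{(n)}\Lambda_+,\end{aligned}\tag{11}$$

where $\mathbb E^{(n)}[\,\cdot\,]=\mathbb E_0[\,\cdot\,V^{2n}]/(2n-1)!!$. The last step is the usual Poisson expansion of a noncentral chi-square law.

Under $\mathbb E^{(n)}$, the variables $V^2\sim\chi^2_{2n+1}$ and $Z_2^2\sim\chi^2_1$ are independent. Thus $\rho^2\sim\chi^2_{2n+2}$ is independent of $\cos^2\Psi\sim\mathrm{Beta}(n+\frac12,\frac12)$. Using $G(x)\ge x$ and $\mathbb E^{(n)}\sin^2\Psi=1/(2n+2)$, we obtain

$$2\,\mathbb E^{(n)}\Lambda_+\le\frac1{2n+2}+\eta_n-\nu_n,$$

where

$$\eta_n=-\mathbb E^{(n)}\log\cos^2\Psi,\qquad\nu_n=\mathbb E\log\big(1+1/\chi^2_{2n+2}\big).$$

Since $(1-e^{-\lambda})/\lambda=e^{-\lambda}\sum_{n\ge0}\lambda^n/(n+1)!$, it follows from (6), (10) and (11) that

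$$d(r)\le\frac{1-e^{-\lambda}}{8\lambda}+e^{-\lambda}\sum_{n\ge0}c_n\frac{\lambda^n}{n!},$$

with

$$c_0=\mathbb E_0\Lambda-\frac18-\frac{\delta_0}2,\qquad2c_n=\frac1{4n+4}+\eta_n-\nu_n-\delta_n\quad(n\ge1).$$

Appendix C shows that

$$c_0<1.37,\qquad c_1<\frac1{80},\qquad c_2<-\frac1{160},\qquad c_n\le0\quad(n\ge3).\tag{12}$$

The series is therefore at most $1.37+\frac1{80}(\lambda-\lambda^2/4)<\frac75$. This proves $d(r)\le b(\lambda)$ for all $r\ge0$.

### D. The Constant Bound

Take $a=\rho/\sqrt3$ and put $H(r)=\mathbb E_r\log\rho-g(r)$. Applying (8) to $T=V/\sqrt3$ in (10) gives

$$d(r)\le-\frac13+H(r)-\log G\Big(\frac r{\sqrt3}-\frac1{12}\Big).\tag{13}$$

Given $R=r$, attach an independent uniform phase to $\rho$. The resulting complex variable has entropy $h(\rho|R=r)+\mathbb E_r\log\rho+\log2\pi$ and second moment $r^2+2$. The Gaussian maximum-entropy bound yields

$$e^{H(r)}\le\sqrt{\frac e{2\pi}}\Big(1+\frac{r^2}2\Big)<\frac23\Big(1+\frac{r^2}2\Big).\tag{14}$$

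The right side is at most $r$ for $1\le r\le2$. For $r\ge2$, the circular mean of the logarithm gives

$$\mathbb E_r\log\rho=\mathbb E\log\max(r,|Z_1+jZ_2|)=\log r+\tfrac12E_1(\lambda).$$

In this range $e^\lambda>5$, so $\frac12E_1(\lambda)\le e^{-\lambda}/(2\lambda)\le g(r)$ by (6). Hence $H(r)\le\log r$ for all $r\ge1$.

The tangent to $G$ at $1.7$ gives $G(x)\ge x\Phi(1.7)+\phi(1.7)$. Here $\Phi(1.7)>0.955$ and $\phi(1.7)>0.094>1/12$. Thus $G(r/\sqrt3-1/12)\ge0.955\,r/\sqrt3$, and for $r\ge1$,

$$d(r)\le-\tfrac13+\tfrac12\log3-\log0.955<0.263.$$

For $0\le r\le1$, (13) and (14) bound $d(r)$ by

$$\frac16+\log G(0)+\log\Big(1+\frac{r^2}2\Big)-\log G\Big(\frac r{\sqrt3}-\frac1{12}\Big).$$

This function is convex on $[0,1]$, so it suffices to check the endpoints. At $r=1$ it is below $0.263$ by the preceding computation. At $r=0$, the tangent bound $G(-1/12)\ge G(0)-1/24$ shows that it is at most

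$$\tfrac16-\log\big(1-\sqrt{2\pi}/24\big)=0.27697\ldots$$

Combining the two choices of $a$ with (4) and (9), we have proved the main result.

**Theorem 1.** *For every $N_0>0$ and every input to the AWGN channel with independent amplitude and phase,*

$$I(X_\|;X_\angle|Y)\le\Delta\le\min\big\{0.277,\ \mathbb E\,b(X_\|^2/N_0)\big\}.$$

*In particular, the cross term is below $0.4$ bit. The first inequality is an equality when the phase is uniform.*

The next result, proved in Appendix D, shows that the leading term of $b$ is attained.

**Theorem 2.** *Fix an input whose amplitude has a PDF and whose phase is uniform and independent of the amplitude. Then*

$$\lim_{N_0\to0}\frac{I(X_\|;X_\angle|Y)}{N_0}=\frac18\,\mathbb E\big[X_\|^{-2}\big],$$

*whether the right side is finite or infinite.*

Taking $X_\|$ uniform on $[1,2]$ shows that any function $\tilde b$ that can replace $b$ in (3) satisfies $\limsup_{\lambda\to\infty}\lambda\tilde b(\lambda)\ge1/8$.

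## III. Gaussian Inputs

Let $X\sim\mathrm{CN}(0,E_s)$ and $\alpha=\sqrt{s/(1+s)}$. Then $R$ has the Rayleigh PDF $(r/s)e^{-r^2/(2s)}$, and $\rho$ has the same PDF with $s$ replaced by $1+s$. Hence

$$h(\rho)=1+\frac\gamma2+\frac12\log\frac{1+s}2=\frac12\log(2\pi e)+\frac\ell2-\beta.$$

Put $A=\mathbb Eg(R)$ and $B=h(V)-h(\rho)$. We have $I(X_\|;Y)=I(R;\rho)$. The chain rule also gives $I(X_\angle;Y)=\ell-I(X_\|;Y|X_\angle)=\ell-I(R;V)$. Therefore

$$I(X_\|;Y)=\frac\ell2-\beta+A,\qquad I(X_\angle;Y)=\frac\ell2+\beta-B,\qquad I(X_\|;X_\angle|Y)=B-A.\tag{15}$$

### A. The Amplitude Term

The variable $R^2/2$ is exponential with mean $s$, and $(1-e^{-\lambda})/\lambda=\int_0^1e^{-\lambda t}dt$. Thus (6) gives

$$A\ge\frac18\int_0^1\frac{dt}{1+st}=\frac\ell{8s}.\tag{16}$$

For a matching upper bound we use the product $\kappa=R\rho$, as in [3]. Integrating the joint PDF of $(R,\rho)$ shows that $\kappa$ has the PDF $(\kappa/s)I_0(\kappa)K_0(\kappa/\alpha)$. Since

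$$K_0(z)=\int_0^\infty e^{-z\cosh t}dt\le\sqrt{\pi/(2z)}\,e^{-z},$$

this PDF is at most

$$\frac1{2s}\,\big[\sqrt{2\pi\kappa}\,e^{-\kappa}I_0(\kappa)\big]\,e^{-(1/\alpha-1)\kappa}.$$

The bracket is bounded, and it equals $1+O(1/\kappa)$ for large $\kappa$.

Given $(R,\rho)$, the angle $\Psi$ has the PDF $e^{\kappa\cos\psi}/(2\pi I_0(\kappa))$. Write its entropy as

$$\log(2\pi I_0(\kappa))-\kappa\frac{I_1(\kappa)}{I_0(\kappa)}=\frac12\log\frac{2\pi e}\kappa+\zeta(\kappa).$$

The function $\zeta$ is bounded above. By the large-argument expansions [8, §10.40], $\zeta(\kappa)=1/(4\kappa)+O(\kappa^{-2})$.

The polar change of variables used for (10) gives $g(r)=h(\Psi|\rho,R=r)+\mathbb E_r\log\rho-\frac12\log(2\pi e)$. Hence

$$A=\tfrac12\mathbb E\log(\rho/R)+\mathbb E\zeta(\kappa)=\tfrac14\log(1+1/s)+\mathbb E\zeta(\kappa).$$

We replace $\zeta$ by its positive part and split the expectation at $\kappa=1$. Since $1/\alpha-1\sim1/(2s)$ as $s\to\infty$,

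$$A\le\frac{E_1(1/\alpha-1)}{8s}+O(1/s)=\frac\ell{8s}+O(1/s).\tag{17}$$

### B. The Phase Term

We show that, for all $s>0$,

$$B\ge\frac\ell{4s}.\tag{18}$$

First let $s\le3$. Since $R$ is distributed as $\alpha\rho$, the entropy power inequality $e^{2h(V)}\ge e^{2h(R)}+2\pi e$ gives

$$B\ge\tfrac12\log\big(\alpha^2+(1-\alpha^2)e^{2\beta}\big)\ge\frac\beta{1+s}.$$

The function $(1+1/s)\ell$ is increasing, and its value at $s=3$ is $1.848\ldots<4\beta$. This proves (18) for $s\le3$.

Now let $s\ge3$. Completing the square in the convolution gives

$$p_V(v)=\frac1{1+s}e^{-v^2/(2(1+s))}G(\alpha v).$$

As $\mathbb EV^2=2s+1$, it follows that

$$h(V)=\ell+\frac{1+\alpha^2}2-\frac\alpha s\int_0^\infty e^{-x^2/(2s)}\big[G(x)\log G(x)+G(-x)\log G(-x)\big]dx.$$

Put $u=G(-x)$, so that $G(x)=x+u$. Log-concavity gives $G(x)G(-x)\le G(0)^2=1/(2\pi)$. The bracket therefore satisfies

$$x\log(x+u)+u\log\big(G(x)G(-x)\big)\le x\log x+(1-\log2\pi)u.$$

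The two integrals needed are

$$\frac1s\int_0^\infty e^{-x^2/(2s)}x\log x\,dx=\frac{\log2s-\gamma}2,\qquad\frac\alpha s\int_0^\infty e^{-x^2/(2s)}G(-x)\,dx=\frac{1-\alpha}2.$$

The second follows from $\int p_V=1$ and $G(x)+G(-x)=x+2G(-x)$.

Substituting, and using $\log s=\ell+2\log\alpha$ and $-\log\alpha\ge1-\alpha$, we obtain

$$B\ge\frac{1-\alpha}2(\ell+2\beta)-\alpha\log\alpha-\frac{1-\alpha^2}2\ge\frac{1-\alpha}2\big(\ell+2\beta-(1-\alpha)\big).$$

For $s\ge3$, we have $\ell/s+1-\alpha<0.463+0.134<2\beta$. Hence

$$B\ge\frac{1-\alpha}2\Big(1+\frac1s\Big)\ell=\frac{1-\alpha}{2\alpha^2}\,\ell\ge\frac{1-\alpha^2}{4\alpha^2}\,\ell=\frac\ell{4s}.$$

### C. The Cross Term

Theorem 1 and the integral in (16) give

$$B-A\le\frac\ell{8s}+\frac7{5(1+s)}.$$

In the other direction, (17) and (18) give $B-A\ge\ell/(8s)-O(1/s)$. Adding the upper bounds on $A$ and $B-A$ gives $B\le\ell/(4s)+O(1/s)$. With (15), this proves the following result.

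**Theorem 3.** *For the circularly symmetric Gaussian input and every $s>0$,*

$$\begin{aligned}I(X_\|;Y)&\ge\tfrac12\log(1+s)-\beta+\frac{\log(1+s)}{8s},\\I(X_\angle;Y)&\le\tfrac12\log(1+s)+\beta-\frac{\log(1+s)}{4s},\\I(X_\|;X_\angle|Y)&\le\frac{\log(1+s)}{8s}+\frac7{5(1+s)}.\end{aligned}$$

*In each line, the two sides differ by $O(1/s)$ as $s\to\infty$.*

Theorem 3 in the arXiv version of [3], specialized to this channel, states that the amplitude term is $\frac12\log s-\beta+O(1/s)$. Its leading terms agree with ours, but (16) shows that its remainder needs an additional factor of $\log s$.

## IV. Product-APSK Inputs

We use the constellation of [1], with $K=2^{m_\|}$ rings, $P=2^{m_\angle}$ phases and $M=KP$ equiprobable points $r_qe^{j\varphi_p}$, where

$$r_q=\sqrt{-\log(1-u_q)},\qquad u_q=\frac{q+1/2}K,\qquad\varphi_p=\frac{(2p+1)\pi}P,$$

for $0\le q<K$ and $0\le p<P$. For a convex function on $(0,1)$, the average over the midpoints $u_q$ is at most the integral. Together with $r_q^2\ge u_q$, this gives $\frac12\le E_s\le1$.

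### A. The Cross Term

The function $b$ is decreasing and convex, being a positive mixture of decaying exponentials. Also $r_q^2/N_0\ge su_q$. Theorem 1 therefore gives

$$\Delta\le\frac1K\sum_qb(su_q)\le\frac1s\int_0^sb(\lambda)\,d\lambda\le\frac{1+\ell}{8s}+\frac7{5s}\le\frac{\ell+13}{8s}.\tag{19}$$

The curves in [1] suggest that the cross term grows with the constellation order and tends to its Gaussian value. We prove the growth in $P$, and the limit.

Doubling $P$ amounts to adding an independent equiprobable rotation by $\pm\pi/(2P)$ to the phase. By data processing, this cannot increase $I(X_\|;Y_\angle|Y_\|)$. By (4), it cannot decrease the cross term.

Next fix $s$ and let $K,P\to\infty$. Then $E_s\to1$, and $(X_\|,X_\angle,Y)$ converges weakly to its Gaussian counterpart, as in [4]. From (1), independence and $I(X;Y)\le\ell$, we have

$$I(X_\|;Y,X_\angle)+I(X_\angle;Y,X_\|)-\ell\le I(X_\|;X_\angle|Y)\le\ell-I(X_\|;Y)-I(X_\angle;Y).$$

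Both inequalities are equalities for the Gaussian input. Mutual information is lower semicontinuous under weak convergence, so the cross term converges to its Gaussian value.

### B. The Amplitude and Phase Terms

Let $L=\min(K,P)$. Appendix E shows that

$$\ell-I(X;Y)\le C(s/L^2)^{1/4}\qquad\text{for }1\le s\le L^2.\tag{20}$$

Combining (5), (19) and (20), and using Theorem 3 for the Gaussian limit, we obtain the following.

**Theorem 4.** *For the product-APSK inputs above:*

1. *The cross term is at most $(\log(1+s)+13)/(8s)$ for all $K$, $P$ and $s>0$.*
2. *At fixed $s$, the cross term is nondecreasing in $m_\angle$, and it tends to the Gaussian cross term as $K,P\to\infty$. Its supremum over $K$ and $P$ is $(\log s)/(8s)+O(1/s)$ as $s\to\infty$.*
3. *For $1\le s\le L^2$,*

$$I(X_\|;Y_\|)+I(X_\angle;Y)\ge\log(1+s)-\frac{\log(1+s)+13}{8s}-C\Big(\frac s{L^2}\Big)^{1/4}.$$

The bit allocation in [1] has $L^2\ge M/4$. With that allocation, the gap to capacity under separate demapping vanishes whenever $s\to\infty$ and $M/s\to\infty$.

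For comparison, a real channel with unit-variance Gaussian noise and peak amplitude $a$ has capacity at most $\log(1+\sqrt{2a^2/(\pi e)})$. This is McKellips' bound (see [9]). Equiprobable, uniformly spaced square quadrature amplitude modulation (QAM) of any order has $a^2\le3s$ in each real dimension. Its rate is therefore at most $\ell-\log(\pi e/6)+o(1)$. In the regime above, separately demapped product-APSK thus obtains the full shaping gain of $\pi e/6$, or 1.53 dB, over such QAM.

## V. Numeric Results

The table evaluates the bounds for the Gaussian input, in bits.

| SNR (dB) | Amplitude, lower bound (2) | Amplitude, Theorem 3 | Phase, upper bound (2) | Phase, Theorem 3 | Cross, upper bound (3) |
|---|---|---|---|---|---|
| 5 | 0.341 | 0.422 | 1.717 | 1.554 | 0.400 |
| 10 | 1.042 | 1.085 | 2.418 | 2.331 | 0.227 |
| 20 | 2.641 | 2.649 | 4.017 | 4.000 | 0.028 |
| 30 | 4.296 | 4.297 | 5.672 | 5.669 | 0.003 |

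The last column is conservative at moderate SNR, since the Gaussian cross term peaks numerically near 0.08 bit [1]. Other inputs lose more. For a uniform phase and $R$ equiprobable on $\{0,2\}$, a coarse quadrature, not used in any proof, gives about 0.24 bit.

## VI. Conclusions

Over the AWGN channel, separate demapping of an independent amplitude and phase costs less than 0.4 bit, whatever their distributions. The loss also obeys an amplitude-dependent bound whose leading term, $N_0/(8|X|^2)$, is optimal. For Gaussian inputs, all three terms of the decomposition are determined within $O(1/s)$. For the product-APSK inputs of [1], the cross term vanishes at high SNR uniformly in the order. We do not claim that the constants $0.277$ and $7/5$, or the exponent in (20), are optimal.

## Appendix

### A. Proof of (6) and (7)

As in [1], we start from the Gaussian maximum-entropy bound. With $v=\mathrm{Var}(\rho|R=r)$, it gives $g(r)\ge-\frac12\log v\ge\frac12(1-v)$. The Rice moments are

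$$\mathbb E_r\rho^2=2\lambda+2,\qquad(\mathbb E_r\rho)^2=\frac\pi2e^{-\lambda}\big[(1+\lambda)I_0+\lambda I_1\big]^2,$$

where the Bessel functions are evaluated at $\lambda/2$.

Let $w_k=\binom{2k}k^2/16^k$. The product formula [8, (10.31.3)] gives the convergent series

$$I_0^2=\sum_{k\ge0}\frac{w_k\lambda^{2k}}{(2k)!},\qquad I_0I_1=\sum_{k\ge1}\frac{w_k\lambda^{2k-1}}{(2k-1)!},\qquad I_1^2=\sum_{k\ge1}\frac k{k+1}\frac{w_k\lambda^{2k}}{(2k)!}.$$

Collecting powers of $\lambda$ and using $(2k-1)^2w_{k-1}=4k^2w_k$, we find $1-v=e^{-\lambda}\sum_n\delta_n\lambda^n/n!$, with

$$\delta_{2k}=\frac\pi2(8k^2+4k+1)w_k-(4k+1),\qquad\delta_{2k+1}=\pi(2k+1)^2w_k-(4k+3).$$

This gives the first inequality in (6) and the four values in (7).

Put $x=4k+1$. Then $w_{k+1}/w_k=(x+1)^2/(x+3)^2$, and

$$(x+3)^2(x+4)(2x^2+1)-(x+1)^2x\big(2(x+4)^2+1\big)=36.$$

Hence $w_k(2x^2+1)/x$ strictly decreases in $k$. By Wallis' formula its limit is $8/\pi$, so $\pi w_k>8x/(2x^2+1)$. This classical bound is a convergent of Brouncker's continued fraction. It yields

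$$\delta_{2k}>\frac x{2x^2+1}\ge\frac1{2x+1},\qquad\delta_{2k+1}>\frac{x-2}{2x^2+1}.$$

The last fraction is at least $1/(2x+5)$ when $x\ge11$. Thus $\delta_n\ge1/(4n+3)$ for all even $n$ and all odd $n\ge7$. The remaining case is $\delta_5=225\pi/64-11>0.0446>1/23$.

Finally, (7) implies $\delta_n\ge1/(4n+4)$ for every $n\ge0$. Summing the series gives the second inequality in (6).

### B. Proof of (8)

The argument is the comparison of certainty equivalents due to Arrow and Pratt [10]. Let $f=\log G$ and $k=-f''/f'$. If $k\le\frac12$ everywhere, then $z\mapsto f(-2\log z)$ is convex, because its second derivative is $(4f''+2f')/z^2$. Jensen's inequality for $z=e^{-T/2}$ then gives (8).

Put $m=G/\Phi=1/f'$, so that $k=m'/m$. Since $\phi/\Phi=m-x$, we have $m'=1-m(m-x)$. Hence

$$k=\frac1m-m+x,\qquad k'=1-k\Big(m+\frac1m\Big).$$

Thus $k'<0$ wherever $k>\frac12$. If $k(x_0)>\frac12$, it follows that $k>\frac12$ on all of $(-\infty,x_0]$. This forces $m(x)=O(e^{x/2})$ as $x\to-\infty$, contradicting $m(x)\sim1/|x|$.

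### C. Proof of (12)

*The case $n=0$.* Under $R=0$, the angle $\Psi$ is uniform and independent of $\rho^2\sim\chi^2_2$. With $a^2=\rho^2+1$,

$$\mathbb E_0\Lambda=\frac14+\frac{\log2-\gamma}2-\mathbb E_0\log G(a\cos\Psi).$$

Since $I_0(x)\le e^{x^2/4}$,

$$\mathbb E_0e^{-(a\cos\Psi)/2}=\mathbb E_0I_0(a/2)\le\tfrac87e^{1/16}<e^{0.2}.$$

By (8) and $G(-0.4)=0.2304\ldots$, we have $-\mathbb E_0\log G(a\cos\Psi)<1.470$. Therefore

$$c_0<0.25+0.058+1.470-0.125-0.285<1.37.$$

*The cases $n=1,2$.* The logarithmic moment of the beta distribution is

$$\eta_n=\frac{\Gamma'}\Gamma(n+1)-\frac{\Gamma'}\Gamma\Big(n+\frac12\Big)=\int_0^\infty\frac{e^{-(n+1/4)x}}{2\cosh(x/4)}\,dx.\tag{21}$$

In particular, $\eta_1=2\log2-1$ and $\eta_2=2\log2-\frac76$. Integration by parts gives

$$\nu_n=-\log2-\frac{\Gamma'}\Gamma(n+1)+\int_0^\infty\frac{e^{-u}}{u+1/2}\sum_{i=0}^n\frac{u^i}{i!}\,du.$$

With $J=\sqrt e\,E_1(1/2)=0.92291\ldots$, this becomes

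$$\nu_1=\gamma-\log2+\frac J2,\qquad\nu_2=\gamma-\log2+\frac{5J}8-\frac14.$$

Rounding each term to five decimals, we obtain

$$\begin{aligned}2c_1&\approx0.12500+0.38629-0.34552-0.14159=0.02418,\\2c_2&\approx0.08333+0.21963-0.21089-0.10509=-0.01302.\end{aligned}$$

The errors are below $10^{-4}$, so $2c_1<0.025$ and $2c_2<-0.0125$.

*The case $n\ge3$.* From (21), $\eta_n\le2/(4n+1)$. To bound $\nu_n$, we use in turn $\log(1+1/y)\ge1/(y+\frac12)$, the form of the chi-square PDF, and Jensen's inequality with $\mathbb E[1/\chi^2_{2n}]=1/(2n-2)$:

$$\nu_n\ge\mathbb E\frac1{\chi^2_{2n+2}+1/2}=\frac1{2n}\,\mathbb E\frac1{1+1/(2\chi^2_{2n})}\ge\frac{2(n-1)}{n(4n-3)}.$$

Consequently,

$$2c_n\le\frac1{4n+4}+\frac2{n(4n+1)(4n-3)}-\delta_n.$$

For $n=3$, the first two terms sum to less than $0.0682$, while $\delta_3>0.0685$. For $n\ge4$, they sum to at most $1/(4n+3)$, because $16n^3-40n^2-59n-24\ge0$. By (7), $c_n\le0$ in both cases.

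### D. Proof of Theorem 2

Suppose first that $\mathbb E[X_\|^{-2}]<\infty$. The function $\lambda b(\lambda)$ is bounded and tends to $1/8$. Theorem 1 and dominated convergence give the required upper limit.

It remains to prove the lower limit, without assuming finiteness. We localize at Lebesgue points, in the spirit of the high-SNR analysis in [11]. Let $f$ be the PDF of $X_\|$, and let $\sigma^2=N_0/2$. By (4), the cross term equals

$$\int_0^\infty p_{Y_\|}(y)\,I(X_\|;\Psi|Y_\|=y)\,dy.\tag{22}$$

Fix $D>0$ and a Lebesgue point $y>0$ of $f$ with $f(y)>0$. Put $U=(X_\|-y)/\sigma$ and $\varepsilon=\sigma/y$.

We use the Rice PDF and $I_0(z)\sim e^z/\sqrt{2\pi z}$. As $\sigma\to0$, the joint PDF of $(U,Y_\|)$ at $(u,y)$ is $f(y+\sigma u)\phi(u)(1+o(1))$, uniformly for $|u|\le D$. It therefore converges to $f(y)\phi(u)$ in $L^1[-D,D]$.

Let $U_D$ have the law of $U$ given $Y_\|=y$ and $|U|\le D$. Conditioning on the indicator of $|U|\le D$, which is a function of $U$, shows that the integrand in (22) is at least

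$$\big(f(y)\Pr(|Z_1|\le D)+o(1)\big)\,I(U_D;\Psi).$$

Given $U=u$ and $Y_\|=y$, the PDF of $\Psi$ is proportional to $\exp(\varepsilon^{-2}(1+\varepsilon u)\cos\psi)$. Let $Q$ be this law for $u=0$, and put $T=\varepsilon^{-2}(1-\cos\Psi)$. For $t<1$,

$$\mathbb E_Qe^{tT}=e^{t/\varepsilon^2}\frac{I_0((1-t)/\varepsilon^2)}{I_0(1/\varepsilon^2)}\longrightarrow(1-t)^{-1/2}.$$

Thus, under $Q$, the variable $T$ converges in distribution and in all moments to $Z_1^2/2$, and $\mathbb E_Qe^{T/2}$ stays bounded.

The density of the conditional law of $\Psi$ with respect to $Q$ is

$$p_u=\frac{e^{-\varepsilon uT}}{\mathbb E_Qe^{-\varepsilon uT}}=1-\varepsilon u(T-\mathbb E_QT)+O(\varepsilon^2),$$

uniformly for $|u|\le D$ and $T\le D$. Let $\bar p$ be the average of $p_u$ over the law of $U_D$. The function $\omega(x)=x\log x-x+1$ is nonnegative, and it equals $\frac12(x-1)^2+O(|x-1|^3)$ near $1$. Discarding the region $T>D$, we obtain

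$$\begin{aligned}I(U_D;\Psi)&=\mathbb E_{U_D}\mathbb E_Q\big[\bar p\,\omega(p_{U_D}/\bar p)\big]\\&\ge\frac{\varepsilon^2}2\mathrm{Var}(U_D)\,\mathbb E_Q\big[(T-\mathbb E_QT)^2\mathbf 1_{T\le D}\big]-O(\varepsilon^3).\end{aligned}$$

Let $\sigma\to0$ and then $D\to\infty$. The variance tends to $1$, and the last expectation tends to $\mathrm{Var}(Z_1^2/2)=\frac12$. Since $\varepsilon^2=N_0/(2y^2)$, the integrand in (22) divided by $N_0$ has lower limit at least $f(y)/(8y^2)$. This holds for almost every $y$, and Fatou's lemma completes the proof.

### E. Proof of (20)

We use an elementary form of Koksma's inequality. Suppose that $F\ge0$ is unimodal on the unit interval or on the circle of length one. Then its average over $n$ points spaced $1/n$ apart is at most $\int F+(\sup F)/n$. Indeed, a superlevel set of length $l$ contains at most $nl+1$ of the points, and we integrate over the levels.

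Put $\tau=1/N_0\in[s,2s]$ and $R(u)=\sqrt{-2\tau\log(1-u)}$. Let $p$ be the PDF of $\sqrt{2/N_0}\,Y$. At a point of modulus $\rho$, define

$$\xi=\frac{\rho^2}{2(1+\tau)},\qquad p_G=\frac{e^{-\xi}}{2\pi(1+\tau)},\qquad F(u,\psi)=e^{-|\rho e^{j\psi}-R(u)|^2/2}.$$

Then $2\pi p$ is the average of $F$ over the $u_q$ and over $P$ equally spaced angles. Likewise, $2\pi p_G$ is the mean of $F$ over uniform $u$ and $\psi$.

For fixed $\psi\in[-\pi,\pi]$, the function $F$ is unimodal in $u$ and at most $e^{-\rho^2\psi^2/(2\pi^2)}$. This envelope decreases in $|\psi|$, and its angular mean is at most $2/\rho$. The integral $\int_0^1F\,du$ also decreases in $|\psi|$. It is at most $2/\sqrt\tau$, because the Rayleigh PDF is at most $(e\tau)^{-1/2}$.

Applying the inequality first in $u$ and then in $\psi$ gives

$$2\pi(p-p_G)\le\frac2{P\sqrt\tau}+\frac2{K\rho}+\frac1{KP}.$$

Let $\varepsilon=\sqrt s/L\le1$. As $1+\tau\le3s$, we obtain

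$$p/p_G\le1+C\varepsilon e^\xi(1+\xi^{-1/2}).$$

The gap $\ell-I(X;Y)$ is the relative entropy of $p$ with respect to the centered circular Gaussian of the same power. That Gaussian minimizes the relative entropy among all centered circular Gaussians. Using $\log(1+x)\le\sqrt x$, we therefore have

$$\ell-I(X;Y)\le\mathbb E\log\frac p{p_G}\le C\sqrt\varepsilon\;\mathbb E\big[e^{\xi/2}+\xi^{-1/4}\big].$$

It remains to bound the two expectations. The noncentral chi-square moment generating function gives

$$\mathbb E\big[e^{\xi/2}\,\big|\,R=R(u)\big]\le2e^{R(u)^2/(4\tau)}=2(1-u)^{-1/2}.$$

Splitting at $\rho=r/2$, and bounding the planar Gaussian PDF on $\{\rho<r/2\}$, gives

$$\mathbb E_r\rho^{-1/2}\le(r/2)^{-1/2}+e^{-r^2/8}\int_0^{r/2}t^{1/2}dt\le Cr^{-1/2}.$$

Since $R(u)^2\ge2\tau u$ and $\tau\ge1$, it follows that $\mathbb E[\xi^{-1/4}|R=R(u)]\le Cu^{-1/4}$.

Both $(1-u)^{-1/2}$ and $u^{-1/4}$ are convex and integrable on $(0,1)$. Their averages over the midpoints $u_q$ are therefore bounded independently of $K$. Hence $\ell-I(X;Y)\le C\sqrt\varepsilon$, which is (20).
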